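\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Statistical Price of Arbitrary Templates in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multi-template learning trains a structured predictor with a group-sparse penalty, in the hope that templates can be added freely and that the useless ones will be pruned. In binary classification, both steps cost a number of examples that is logarithmic in the number $m$ of templates. We show that in structured prediction their cost is governed by locally decodable codes. Suppose that the templates read $q$ of the $l$ output labels at a time, and let $K$ be the largest message length of a $q$-query code of length $l$. Then the batch estimator generalizes from $O(K\log m)$ examples, in any feature dimension, and every model of bounded norm can be pruned to $O(K)$ templates. Conversely, every code with $K$ message bits yields two separable problems with at most $K$ templates and polynomially longer outputs. In the first, $1\%$ of the templates suffice, yet every learner that discards even $1\%$ of them needs $\Omega(K)$ examples. In the second, the batch estimator mislabels a quarter of the output, for every value of its regularization parameter, unless it has $\Omega(K)$ examples. A learner that keeps all templates needs only $O(\log m)$. Consequently, pairwise templates over a fixed label set have a polylogarithmic price, templates on three labels do not, and templates of polylogarithmic arity can require $\Omega(m)$ examples on outputs of polynomial length. For each fixed arity, a subpolynomial guarantee is equivalent to a superpolynomial lower bound for locally decodable codes.
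\end{abstract}

\maketitle

A structured predictor scores all outputs of an input and returns the best one \cite{Taskar,Tsochantaridis}. Its features usually come from templates. Each template is a rule that inspects a few labels, together with the input, at many places in the output. Since good templates are hard to design, Mao and Tsang \cite{Mao} proposed Multiple Template Learning (MTL). It gives each template a block of weights and minimizes the structured hinge loss under the block-$\ell_1$ penalty of Multiple Kernel Learning (MKL) \cite{Bach}. They argue that arbitrary templates can then be added without caution, that redundant ones are pruned, and that batch training carries a generalization guarantee which online training \cite{Martins} lacks. Their evidence for these statistical claims is experimental. We ask when the claims are true.

For binary classification the answer is favorable. The sample complexity of MKL is logarithmic in the number $m$ of kernels \cite{CMR,Kakade}. Moreover, Maurey's sampling argument prunes any model of bounded norm to a number of features that does not depend on $m$ \cite{SSZ}, so selection is no harder than prediction. For structured prediction there are margin bounds on a given factor graph \cite{Taskar,McAllester,CKMY,Mustafa}. However, arbitrary templates need not inspect the same tuples of labels. The factor graph is then the union of $m$ different graphs, and the uniform bounds of \cite{CKMY,Mustafa} grow polynomially with $m$.

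Two other lines of work are close to ours. In stochastic convex optimization, empirical risk minimization can fail where online learning succeeds \cite{SSSS}. Feldman \cite{Feldman} showed that it can need a number of examples linear in the dimension, also under $\ell_1$ regularization; see \cite{SSK,Burla} for later constructions. Those losses are general convex functions with no local structure, and the lower bounds concern particular learning rules. In coding theory, Bri\"et, Dvir and Gopi \cite{BDG} showed that averages of smooth functions resist subsampling essentially when good locally decodable codes (LDCs) exist. Their theorem involves no training data. It also does not provide a correct output that beats all competitors, which a learning problem needs.

In this paper we show that LDCs determine the statistical price of arbitrary templates. Write $K$ for the number of bits that a $q$-query LDC can store in $l$ labels. Our results are the following.
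\begin{itemize}
\item With templates of arity $q$, MTL generalizes from $O(K\log m)$ examples, and $O(K)$ templates are always enough (Theorem~\ref{thm:upper}). The number of features plays no role.
\item Selecting templates can be far harder than predicting. There are problems that can be learned from $O(\log m)$ examples and solved by $1\%$ of the templates, on which \emph{every} learner that discards $1\%$ of the templates needs $\Omega(K)$ examples (Theorem~\ref{thm:select}). The bound is information-theoretic.
\item MTL itself can need $\Omega(K)$ examples. Its minimizer is then unique and has Hamming error at least $1/4$ along the whole regularization path (Theorem~\ref{thm:batch}).
\item Known codes make both lower bounds superpolylogarithmic at arity three, and linear in $m$ at polylogarithmic arity with outputs of polynomial length. For a fixed arity $q\ge3$, proving a price of $l^{o(1)}\log m$ is equivalent to proving that $q$-query LDCs have superpolynomial length (Corollary~\ref{cor:equiv}).
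\end{itemize}
The upper and lower bounds agree up to the factor $\log m$, a polynomial change of the output length, and a change of the constant parameters of the code.

Section~\ref{sec:main} sets up the model and states the main theorems. Section~\ref{sec:p} treats $p$-block norms, Section~\ref{sec:cases} works out the bounds for concrete kinds of templates, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Multiple Template Learning and Local Codes}\label{sec:main}

\subsection{Template vs.\ Code}

An output $y\in[c]^l$ assigns one of $c$ labels to each of $l$ sites. A \emph{template of type $(l,c,q,r)$} is a feature map
\[
\Phi_j(x,y)=\E_{S\sim\nu_{j,x}}\,\phi_{j,x,S}(y_S)\in\mathbb{R}^{d_j},\qquad \|\phi_{j,x,S}(y_S)\|_2\le1 .
\]
Here the \emph{scope} $S$ is a random nonempty set of at most $q$ sites, and each site lies in $S$ with probability at most $r/l$. We call $q$ the \emph{arity} and $r\ge1$ the \emph{load}. The dependence on the input $x$ is unrestricted. For example, a pattern of $q$ offsets that slides along a sequence has load $q$. A template is \emph{scalar} if $d_j=1$. Mixtures of scalar templates of one type have the same type. Changing a fraction $\delta$ of the labels changes a scalar template by at most $2r\delta$.

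A \emph{code} of type $(l,c,q,r)$ with message length $K$ and \emph{advantage} $\eta>0$ consists of a map $\mathrm{Enc}:\{\pm1\}^K\to[c]^l$ and scalar templates $f_1,\dots,f_K$ of that type, with no input, such that
\[
\sigma_j\,f_j(\mathrm{Enc}(\sigma))\ge\eta\qquad\text{for all }\sigma\text{ and }j.
\]
To decode bit $j$, one draws a scope of $f_j$, reads it, and outputs a random sign whose mean is the local value. These are the smooth codes of Katz and Trevisan \cite{KT}. Such a code keeps advantage $\eta/2$ when a fraction $\eta/(4r)$ of its symbols is corrupted, so it is an LDC. Conversely, every nonadaptive $q$-query LDC with constant parameters is a smooth code with constant load and advantage \cite{KT}. We write
\[
K(\eta)=K(l,c,q,r,\eta)
\]
for the largest possible message length. It is at most $l\log_2c$.

A code has \emph{cost} $\omega\ge lc$ if, for each $\theta\in(0,1)$, a Boolean circuit with at most $\omega/\theta$ gates computes all the $f_j$ to within $\theta$. Every code has cost $(lc)^{O(q)}$, since one can add up rounded tables over all scopes. No efficiency is required of $\mathrm{Enc}$.

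\subsection{Model Formulation}

Given $m$ templates, a model $\w=[\w_1;\dots;\w_m]$ has the score $F_\w(x,y)=\sum_j\ip{\w_j}{\Phi_j(x,y)}$. It predicts a maximizer of the score over a feasible set $\mathbb{Y}(x)\subseteq[c]^l$, which contains the correct output. It \emph{keeps} template $j$ if $\w_j\ne0$. Let $\Delta$ be the Hamming distance divided by $l$. The hinge loss is
\[
h(\w;x,y)=\max_{y'\in\mathbb{Y}(x)}\big[\Delta(y,y')+F_\w(x,y')-F_\w(x,y)\big].
\]
We write $R(\w)$ for its expectation and $R_{emp}(\w)$ for its mean on $n\ge1$ i.i.d.\ examples. The error $\err(\w)$ is the expected distance $\Delta$ between the prediction and the correct output, with ties resolved in the worst way. Thus $\err(\w)\le R(\w)$. Our lower bounds use the convention on ties only for $\w=0$.

With $\|\w\|_{2,p}=(\sum_j\|\w_j\|_2^p)^{1/p}$, the MTL estimator of \cite{Mao} solves
\begin{equation}\label{eq:mtl}
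\min_\w\ \tfrac12\|\w\|_{2,1}^2+C\,R_{emp}(\w).
\end{equation}
We have divided both the features and the Hamming distance by $l$, which only rescales $C$.

\subsection{Generalization Analysis}

We begin with a version of the sampling theorem of \cite{BDG}, adapted to our definitions.

\begin{lemma}\label{lem:sample}
There are absolute constants $a_1,a_2>0$ with the following property. For $t\in(0,1)$ put
\[
k(t)=\big\lceil a_2\,t^{-2}\,(K(a_1t)+1)\ln(2/t)\big\rceil .
\]
If $k\ge k(t)$ and $f^1,\dots,f^k$ are independent copies of a random scalar template $f$ of type $(l,c,q,r)$, then
\[
\E\max_{y\in[c]^l}\Big|\frac1k\sum_{i=1}^kf^i(y)-\E f(y)\Big|\le t .
\]
\end{lemma}

\begin{proof}
Regard each $y$ as the function $f\mapsto f(y)$ on the set of scalar templates. Suppose that this class $s$-shatters $f_1,\dots,f_D$. This means that there are levels $b_j\in[-1,1]$ such that every $\sigma\in\{\pm1\}^D$ has a $y$ with $\sigma_j(f_j(y)-b_j)\ge s$ for all $j$. Then the templates $(f_j-b_j)/2$ form a code, so $D\le K(s/2)$.

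By a theorem of Mendelson and Vershynin \cite{MV}, a class of functions bounded by $1$ has an $s$-net of size $(2/s)^{O(D)}$ in $L_2$ of any probability measure, where $D$ is its shattering dimension at an absolute constant times $s$. So our class has a $(t/4)$-net for the empirical measure, of size $N\le(8/t)^{O(K(a_1t))}$. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expectation by $2\big(t/4+\sqrt{2\ln(2N)/k}\big)$. This is at most $t$ if $a_2$ is large enough.
\end{proof}

\begin{algorithm}
\caption{Template Pruning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a model $\w\ne0$ and a budget $k$
\STATE Set $\mu_j=\|\w_j\|_2/\|\w\|_{2,1}$, and $\mathbf{v}_j=\w_j/\mu_j$ whenever $\mu_j>0$
\STATE Draw $J_1,\dots,J_k$ independently from $\mu$
\STATE \textbf{return} $\widetilde\w=\frac1k\sum_i\mathbf{v}_{J_i}$, with $\mathbf{v}_{J_i}$ placed in block $J_i$
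\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is Maurey's sampling procedure, and Lemma~\ref{lem:sample} controls it directly. Generalization needs one more step, since each block may have arbitrarily many features. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Consider any $m$ templates of type $(l,c,q,r)$, any feasible sets and any distribution. Let $B\ge1$ and $\epsilon,\delta\in(0,1)$, and put
\[
\lambda=\sqrt{2\ln(32Bc^q/\epsilon)},\qquad t=\frac{\epsilon}{32B(1+\lambda)},\qquad k=k(t).
\]
\begin{itemize}
\item[(a)] If $0<\|\w\|_{2,1}\le B$, then the output of Algorithm~\ref{alg} keeps at most $k$ templates and satisfies $\E R(\widetilde\w)\le R(\w)+\epsilon$.
\item[(b)] If $n\ge18(B/\epsilon)^2\big(k\ln(2m)+\ln(2/\delta)\big)$, then with probability at least $1-\delta$, every $\w$ with $\|\w\|_{2,1}\le B$ satisfies $|R(\w)-R_{emp}(\w)|\le\epsilon$.
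\end{itemize}
\end{theorem}

When $c,q,r,B,\epsilon$ are constants, $k=O(K(\eta)+1)$ for a constant $\eta$.

Part (b) applies to MTL as follows. Let $\|\w^*\|_{2,1}\le B$ and $C=B^2/\epsilon$. Suppose that $\widehat\w$ is within $C\epsilon$ of the minimum of \eqref{eq:mtl}, which is what the stopping rule of \cite{Mao} certifies. Comparison with $0$ gives $\|\widehat\w\|_{2,1}\le2B/\sqrt\epsilon$. Comparison with $\w^*$ gives $R_{emp}(\widehat\w)\le R_{emp}(\w^*)+3\epsilon/2$. On the event in (b), taken with radius $2B/\sqrt\epsilon$, we obtain
\begin{equation}\label{eq:oracle}
\err(\widehat\w)\le R(\w^*)+4\epsilon .
\end{equation}

\subsection{Complexity Analysis}

We now show that every code makes learning hard. In the next two theorems we are given a code of type $(l,c,q,r)$ with $q\ge2$, message length $K$, advantage $\eta$ and cost $\omega$. A \emph{derived problem} has $m\le K$ scalar templates of type $(L,\,c+O(1),\,q,\,4r)$, where $L\ge\max\{l,m\}$ is polynomial in $\omega/\eta$, and every labeling of its $L$ sites is feasible. So the arity is preserved, and for constant $c,q,\eta$ we have $L=l^{O(1)}$.

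\begin{theorem}[Selection]\label{thm:select}
Fix $\alpha\in(0,1/2]$. There is $a=a(\alpha)>0$ such that, if $K\ge1/a$, there are a derived problem with $m\ge K/4$ templates and a family of distributions with the following properties.
\begin{itemize}
\item[(a)] Each distribution has a model $\w^*$ that keeps at most $\alpha m$ templates, with $R(\w^*)=0$ and $\|\w^*\|_{2,1}=O(r^2/(\alpha\eta))$.
\item[(b)] Consider any randomized learner that receives $n\le aK$ examples and returns a model $\widehat\w$, of any norm, that keeps at most $(1-\alpha)m$ templates. On some distribution in the family, $\E\,\err(\widehat\w)=\Omega(\alpha\eta/r^3)$.
\end{itemize}
\end{theorem}

The learner may know the whole family and may use any loss and unlimited computation. The theorem therefore covers greedy selection, exhaustive search, and pruning followed by retraining.

\begin{theorem}[Batch training]\label{thm:batch}
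There is an absolute constant $a>0$ such that, if $K\ge1/a$, there are a derived problem and a distribution with the following properties.
\begin{itemize}
\item[(a)] Some model $\w^*$ has $R(\w^*)=0$ and $\|\w^*\|_{2,1}=O(r^2/\eta)$.
\item[(b)] For every training set of size $n\le aK$ and every $C>0$, Problem \eqref{eq:mtl} has a unique minimizer $\widehat\w$, and $\err(\widehat\w)\ge1/4$. For all large $C$, this minimizer has $R_{emp}(\widehat\w)=0$.
\end{itemize}
\end{theorem}

Both proofs use one mechanism. A wrong output can spell out an encoding of a set $U$ of templates. Each template decodes its own bit, and it prefers this output to the correct one exactly when it belongs to $U$. The output must also contain a probabilistically checkable proof that the input permits $U$ to be fooled. This protects $\w^*$ against all wrong outputs at once (Appendix~\ref{app:compile}).

For Theorem~\ref{thm:select}, the relevant templates form a hidden word of a list-decodable code, and each example reveals only a constant number of bits about it (Appendix~\ref{app:select}). For Theorem~\ref{thm:batch}, the minimizer is forced to be an encoding of its own training set, which an unseen example is permitted to fool (Appendix~\ref{app:batch}). This minimizer wins by a very small amount. An approximate solver need not return it, but no stopping rule based on the objective value can exclude it.

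\begin{corollary}\label{cor:equiv}
Fix $q\ge2$. The following statements are equivalent. In (ii) and (iii), the guarantee is uniform over templates of type $(l,c,q,r)$, distributions, and models with $\|\w^*\|_{2,1}\le B$.
\begin{itemize}
\item[(i)] For all fixed $c,r,\eta$, we have $K(l,c,q,r,\eta)\le l^{o(1)}$.
\item[(ii)] For all fixed $c,r,B,\epsilon$, MTL with a suitable $C$ attains $\E\,\err(\widehat\w)\le R(\w^*)+\epsilon$ from $l^{o(1)}\ln(2m)$ examples.
\item[(iii)] For all fixed $c,r,B,\epsilon$, some learner attains this error from $l^{o(1)}\ln(2m)$ examples while keeping $l^{o(1)}$ templates.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (i). Then (ii) follows from \eqref{eq:oracle} with $\delta=\epsilon$, after rescaling $\epsilon$. Statement (iii) follows from Theorem~\ref{thm:upper}(a) and Proposition~\ref{prop:p} below.

If (i) fails, there are fixed $c,r,\eta$ and $\beta>0$ with $K\ge l^\beta$ for infinitely many $l$. The derived problems have a constant number of labels, constant load, norm and error bounds, $m\le L$, and $K\ge L^{\Omega(1)}$. Theorem~\ref{thm:batch} then refutes (ii), and Theorem~\ref{thm:select} with $\alpha=1/2$ refutes (iii).
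\end{proof}

\section{Extension to $p$-Block Norms}\label{sec:p}

Mao and Tsang also consider the penalty $\frac12\|\w\|_{2,p}^2$ with $p>1$, which does not promote sparsity. Codes have no effect on its sample complexity. The next statement is the standard stability argument \cite{BE,SSSS}, included to complete the comparison.

\begin{proposition}\label{prop:p}
Let $1<p\le2$ and $\|\w^*\|_{2,1}\le B$. Let $\widehat\w$ minimize $\frac12\|\w\|_{2,p}^2+CR_{emp}(\w)$ over a fixed closed convex set that contains $\w^*$. For templates of any type,
\[
\E R(\widehat\w)\le R(\w^*)+\frac{B^2}{2C}+\frac{8C\,m^{2-2/p}}{(p-1)n}.
\]
\end{proposition}

\begin{proof}
Half the squared $L_p$ norm is $(p-1)$-strongly convex with respect to that norm \cite{BCL}. The same holds for $\|\cdot\|_{2,p}$, because Euclidean space embeds isometrically in $L_p$. In this norm the hinge loss has Lipschitz constant $G=2m^{1-1/p}$. Replacing one example therefore moves $\widehat\w$ by at most $2CG/((p-1)n)$, and changes any loss by at most $G$ times as much. By exchangeability, the latter quantity bounds $\E[R(\widehat\w)-R_{emp}(\widehat\w)]$. Finally, $R_{emp}(\widehat\w)\le R_{emp}(\w^*)+B^2/(2C)$.
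\end{proof}

Take $1-1/p=1/\ln(m+7)$ and $C=B^2/\epsilon$. Then
\begin{equation}\label{eq:dense}
n=O\big(B^2\epsilon^{-2}\ln(2m)\big)
\end{equation}
examples give excess risk $\epsilon$. Online mirror descent with this regularizer achieves the same bound \cite{Kakade}. Thus the problems in Theorems~\ref{thm:select} and~\ref{thm:batch} are easy for a learner that keeps all templates.

This also describes the cost of selection as a function of the budget, for constant $B$ and $\epsilon$. Suppose that a good model keeps $s$ templates and the learner may keep $\Theta(s)$.
\begin{itemize}
\item $O(s\log m)$ examples always suffice. Apply Proposition~\ref{prop:p} to each set of $s$ templates, inside the ball $\|\w\|_{2,1}\le B$, and choose among the results on held-out data.
\item $\Omega(s)$ examples can be necessary for all $s$ up to a constant fraction of $K$. Apply Theorem~\ref{thm:select} to a code with fewer message bits.
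\item $O(\log m)$ examples suffice once the budget reaches the number $k$ of Theorem~\ref{thm:upper}. Train inside the same ball and run Algorithm~\ref{alg}.
\end{itemize}

\section{Showcases}\label{sec:cases}

\subsection{Dependency Parsing}

Let the label of a word be its head, and let $\mathbb{Y}(x)$ be the set of trees. Every arc-factored template has $q=r=1$ and $c\le l+1$. One-query codes are short \cite{KT}. Indeed, for uniform signs $\sigma$, every code satisfies
\begin{equation}\label{eq:rad}
\eta K\le\E_\sigma\max_y\sum_j\sigma_jf_j(y).
\end{equation}
For $q=1$ the maximum splits over the sites, and the right side is at most $r\sqrt{2K\ln c}$. Hence $K\le2r^2\eta^{-2}\ln c$. For constant $B$ and $\epsilon$, MTL needs only $\mathrm{polylog}(l)\log m$ sentences, and $\mathrm{polylog}(l)$ templates suffice.

\subsection{Sequence Labeling}

Let $q=2$. This covers first-order chains, and also collections in which every template links its own pairs of distant labels. Two-query codes have exponential length \cite{KdW}, and the known matrix proof is short. Let $z\in\{0,1\}^{lc}$ be the indicator vector of $y$, so $\|z\|_2^2=l$. Then $f_j(y)=z^TM_jz$ for a symmetric matrix $M_j$ with absolute row sums at most $rc/l$. The inequality
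\[
\E\lambda_{\max}\Big(\sum_j\sigma_jM_j\Big)\le\Big(2\,\Big\|\sum_jM_j^2\Big\|\ln(lc)\Big)^{1/2}
\]
of \cite{Tropp}, together with \eqref{eq:rad}, gives $K\le2r^2c^2\eta^{-2}\ln(lc)$.

For constant parameters, MTL therefore needs $O(\log l\log m)$ examples, and $O(\log l)$ templates suffice. The Hadamard code has $K=\log_2l$, so $\Omega(\log l)$ examples can be necessary. Thus for both tasks studied in \cite{Mao}, adding templates is statistically cheap.

\subsection{Higher-Order Templates}

Beyond these cases the price rises. We apply Theorems~\ref{thm:select} and~\ref{thm:batch} to three known codes, each with advantage $1$ and load at most $q$.

\emph{Three labels at a time.} Efremenko \cite{Efremenko}, building on work of Yekhanin, constructed three-query codes over a constant alphabet with length $\exp\exp O(\sqrt{\log K\log\log K})$. With a constant label set, load and norm bound, selection and MTL can therefore each require
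\begin{equation}\label{eq:superlog}
(\log L)^{\Omega(\log\log L/\log\log\log L)}
\end{equation}
examples on outputs of length $L$, with $m\le L$. No bound polynomial in $\log L$ and $\log m$ holds at arity three.

\emph{Two labels from a large set.} The two-server private information retrieval scheme of Dvir and Gopi \cite{DG} is a two-query code whose length and alphabet size both obey the bound above. So \eqref{eq:superlog} also applies to pairwise templates when the number of labels may be polynomial in $L$.

\emph{Polylogarithmic arity.} Reed--Muller codes decoded along random lines have $l=K^{O(1)}$ and $c,q,r\le\mathrm{polylog}(K)$ \cite{Yekhanin}. Their cost is polynomial, since one can enumerate the lines. The derived problems have outputs of length $m^{O(1)}$, and their norm bounds and inverse error bounds are polylogarithmic. By \eqref{eq:dense}, $\mathrm{polylog}(m)$ examples suffice to beat those error bounds when all templates are kept. Selection and MTL each need $\Omega(m)$.

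\section{Conclusion}\label{sec:end}

Templates can be added and pruned cheaply as long as the output cannot carry a long locally decodable message. This holds for arc-factored parsing and for pairwise templates over a fixed label set, and it fails from arity three onward. When it fails, the difficulty belongs to the task of selection, so no other sparse method avoids it. Prediction alone remains easy with a $p$-block norm for $p$ slightly above one.

Our hard templates are artificial, and we do not claim that exact inference with them is tractable. We leave open whether the same lower bounds hold for a family with polynomial-time exact inference.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Use the notation of Algorithm~\ref{alg}, so that $\|\mathbf{v}_j\|_2\le B$. For $\w=0$, take any $\mu$ and all $\mathbf{v}_j=0$. For any two models,
\begin{equation}\label{eq:lip}
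|h(\w;x,y)-h(\w';x,y)|\le2\max_{y'}|F_\w(x,y')-F_{\w'}(x,y')|.
\end{equation}

(a) Fix $x$ and let $J\sim\mu$. The function $y\mapsto\ip{\mathbf{v}_J}{\Phi_J(x,y)}/B$ is a random scalar template with mean $F_\w(x,\cdot)/B$. Lemma~\ref{lem:sample} gives $\E\max_y|F_{\widetilde\w}-F_\w|\le Bt\le\epsilon/2$. Apply \eqref{eq:lip} and average over the examples.

(b) We combine sampling with a Gaussian PAC-Bayes argument in the style of \cite{McAllester}. Let $Q_\w$ be the law of $k$ independent pairs $(J_i,V_i)$, where $J_i\sim\mu$ and $V_i=\mathbf{v}_{J_i}+B\xi_i$ for a standard Gaussian vector $\xi_i$ in block $J_i$. Let $P$ be the law in which $J_i$ is uniform and $V_i=B\xi_i$. The chain rule gives
\[
\mathrm{KL}(Q_\w\|P)\le k(\ln m+\tfrac12)\le k\ln(2m).
\]
Each draw defines the model $\w'=\frac1k\sum_iV_i$, with $V_i$ placed in block $J_i$.

Fix $x$, and put $F^i(y)=\ip{V_i}{\Phi_{J_i}(x,y)}$. Obtain $\bar F^i$ from $F^i$ by clipping each local noise value $\ip{\xi_i}{\phi_{J_i,x,S}(y_S)}$ to $[-\lambda,\lambda]$. This value is a centered Gaussian of variance at most one, so clipping changes it by at most $e^{-\lambda^2/2}$ in expectation. Each scope has at most $c^q$ labelings. Hence
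\[
\E\max_y|F^i(y)-\bar F^i(y)|\le Bc^qe^{-\lambda^2/2}=\epsilon/32 .
\]
By symmetry of the noise, $\E\bar F^i=F_\w(x,\cdot)$. Also, $\bar F^i/(B(1+\lambda))$ is a scalar template. Lemma~\ref{lem:sample} now gives $\E_{Q_\w}\max_y|F_{\w'}-F_\w|\le\epsilon/16$.

Let $\bar h=\min\{h,3B\}$. Since $0\le h(\w;x,y)\le3B$, inequality \eqref{eq:lip} yields
\begin{equation}\label{eq:close}
|\E_{Q_\w}\bar h(\w';x,y)-h(\w;x,y)|\le\epsilon/8\qquad\text{for every }(x,y).
\end{equation}

Let $Z(\w')$ be the difference between the expectation and the sample mean of $\bar h(\w';\cdot)$. Hoeffding's lemma gives $\E e^{\pm\beta Z(\w')}\le e^{9\beta^2B^2/(8n)}$ for each fixed $\w'$ and $\beta>0$. Integrate over $P$, apply Markov's inequality to each sign, and use $\E_Qg\le\mathrm{KL}(Q\|P)+\ln\E_Pe^g$. With probability at least $1-\delta$, all $\w$ in the ball satisfy
\[
|\E_{Q_\w}Z|\le\frac{k\ln(2m)+\ln(2/\delta)}{\beta}+\frac{9\beta B^2}{8n}.
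\]
The best $\beta$ does not depend on the sample, and it makes the right side at most $\epsilon/2$. Applying \eqref{eq:close} to the distribution and to the sample proves (b).
\end{proof}

\section{From Codes to Templates}\label{app:compile}

We use PCPs of proximity \cite{BGHSV} in the following form, due to Dinur \cite{Dinur}. There are absolute constants $c_0$ and $\rho_0\in(0,1)$ such that every satisfiable Boolean circuit has a polynomial-size system of constraints with the following properties. Each constraint involves at most two variables. These are input bits of the circuit or proof variables with at most $c_0$ values. A satisfying input has a proof that violates no constraint. An input at relative distance $\delta$ from all satisfying inputs violates at least a fraction $\rho_0\delta$ of the constraints, whatever the proof.

\begin{lemma}\label{lem:compile}
Take a code of type $(l,c,q,r)$ with $q\ge2$, message length $m$, advantage $\eta$ and cost $\omega$. Let $\alpha\in(0,1)$. For each $x$ in a finite set, let $\mathcal U_x$ be a family of subsets of $[m]$ that contains $\emptyset$ and is recognized by a circuit of size at most $\omega'$.

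Then there are a number $\kappa=\Theta(\alpha\eta/r^2)$ with $\kappa\le1$, a length $L\ge\max\{l,4m\}$ polynomial in $\omega\omega'/(\alpha\eta)$, and scalar templates $G=(G_1,\dots,G_m)$ of type $(L,c+O(1),q,4r)$ as follows. Three labels $0,\#,*$ are called idle, the others are called active, and for every $x$:
\begin{itemize}
\item[(G1)] $G$ does not distinguish between idle labels, and each local term vanishes when its whole scope is idle.
\item[(G2)] If at least half of the sites are idle in $y$, then $G_j(x,y)\le0$ for all $j$.
\item[(G3)] If $\mu$ is a probability vector with $\mu(U)\le1-\alpha$ for all $U\in\mathcal U_x$, then $\ip{\mu}{G(x,y)}\le0$ for all $y$.
\item[(G4)] If $\{j:w_j>0\}\in\mathcal U_x$, then $\ip{\w}{G(x,y)}\ge\kappa\|\w\|_1$ for some $y$ with no idle site.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: calibrating the code.} Put $\theta=\alpha\eta/20$ and $f=(f_1,\dots,f_m)$. Every $\w$ satisfies $\ip{\w}{f(\mathrm{Enc}(\sigma))}\ge\eta\|\w\|_1$ when $\sigma$ is a sign vector of $\w$. By separation, the convex hull of the vectors $f(\mathrm{Enc}(\sigma))$ contains $[-\eta,\eta]^m$.

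Let $T=\lceil2\theta^{-2}\ln(4m)\rceil$. For $z\in[c]^{Tl}$, let $\bar f_j(z)$ be the mean of $f_j$ over the $T$ blocks of $z$. This is a template of arity $q$ and load $r$. Given $U\subseteq[m]$, consider the point that equals $2\theta$ on $U$ and $-\eta$ elsewhere. Sample $T$ codewords from a mixture representing it. By Hoeffding's inequality and a union bound, some word $z^U$ satisfies
\begin{equation}\label{eq:zU}
\theta\le\bar f_j(z^U)\le3\theta\quad(j\in U),\qquad \bar f_j(z^U)\le-\eta+\theta\quad(j\notin U).
\end{equation}

\emph{Step 2: certifying the decoded set.} Fix $x$. Consider a circuit that computes approximations $\hat f_j(z)$ within $\theta$ of $\bar f_j(z)$ and forms $U(z)=\{j:\hat f_j(z)>-\eta/2\}$. It accepts if $U(z)\in\mathcal U_x$ and all $\hat f_j(z)\le4\theta$. By \eqref{eq:zU}, it accepts $z^U$ for every $U\in\mathcal U_x$.

If it accepts $z$, then $\bar f_j(z)\le5\theta$ for all $j$, and $\bar f_j(z)\le-\eta/4$ outside $U(z)$. For $\mu$ as in (G3), this gives $\ip{\mu}{\bar f(z)}\le5\theta-\alpha\eta/4=0$. So any $z$ at relative distance $\delta$ from the accepted words has $\ip{\mu}{\bar f(z)}\le2r\delta$.

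Present each symbol of $z$ to the circuit in its Hadamard encoding, which has at most $2c$ bits and relative distance $1/2$. Let the circuit reject invalid encodings, and apply the PCP of proximity. Every input bit is a function of one symbol. Hence each constraint involves at most two \emph{variables}, by which we now mean symbols of $z$ or of the proof $\pi$. The fraction $\mathrm{rej}(z,\pi)$ of violated constraints is at least $\rho_0\delta/2$. With $A=4r/\rho_0$, we conclude that
\begin{equation}\label{eq:sound}
\ip{\mu}{\bar f(z)}-A\,\mathrm{rej}(z,\pi)\le0\qquad\text{for all }z,\pi .
\end{equation}

\emph{Step 3: bounding the load.} Let $\Lambda\ge m$ bound the number of variables for every $x$, and put $L=4\Lambda$. Let $p_v$ be the probability that a random constraint involves the variable $v$, so $\sum_vp_v\le2$. Partition the $L$ sites into one group per variable. The group of $v$ has more than $\Lambda p_v$ sites, and more than $\Lambda p_v+\Lambda/(Tl)$ sites if $v$ is a symbol of $z$. These requirements use at most $4\Lambda$ sites. There are $\max\{c,c_0\}$ active labels, and fixed surjections interpret them as values of the variables.

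Define $D_j(y)$ by drawing a scope of $\bar f_j$ and reading each of its variables at an independent uniform site of its group. The local value is that of $\bar f_j$ if all these sites are active, and $0$ otherwise. Define $V(y)$ from $\mathrm{rej}$ in the same way. In each case a site is read with probability at most $r/\Lambda=4r/L$.

Let $p(y)$ be the fraction of active sites. Then $p(1-p)$ is a template of arity two and load two: it is the probability that, of two independent uniform sites, the first is active and the second is idle. Put
\[
\Gamma_j=D_j-AV,\qquad b=8r(1+A),\qquad
G_j=\frac{\Gamma_j-2b\,p(1-p)}{1+A+2b},\qquad \kappa=\frac{\theta}{1+A+2b}.
\]
Each $G_j$ is a mixture of templates of the required type, and (G1) holds.

\emph{Step 4: the remaining properties.} Changing a fraction $\delta$ of the labels changes $\Gamma_j$ by at most $b\delta$. If $p\le1/2$, comparison with an all-idle labeling gives $\Gamma_j\le bp\le2bp(1-p)$. This proves (G2), and also (G3) for such labelings.

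If $p=1$, then $\ip{\mu}{\Gamma(y)}$ is the mean of the left side of \eqref{eq:sound} over a random choice of one site in each group. So it is at most $0$. If $1/2<p<1$, make the idle sites active in any way. Comparison with the resulting labeling gives $\ip{\mu}{\Gamma(y)}\le b(1-p)\le2bp(1-p)$. This proves (G3).

For (G4), let $U=\{j:w_j>0\}$. Take $z^U$ and a proof that violates no constraint, and write each variable on all sites of its group. By \eqref{eq:zU}, $G_j\ge\kappa$ on $U$ and $G_j\le-\kappa$ outside $U$.
\end{proof}

In both applications, we shorten the given code to $m\le K$ message bits by fixing the others. The correct output is always the labeling $\mathbf 0$ that has label $0$ at every site. Since the templates are scalar, $\|\w\|_{2,1}=\|\w\|_1$.

\section{Proof of Theorem~\ref{thm:select}}\label{app:select}

We use the list decoder of Guruswami and Sudan \cite{GS}. Given $N$ distinct points of $\mathbb F_Q^2$, it finds, in time polynomial in $Q$, all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dN}$ of them.

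\begin{proof}
\emph{Step 1: candidate supports.} Put
\[
g=\lceil1/\alpha\rceil,\qquad \ell=32g/\alpha^2,\qquad \ell'=\lceil8\ell/\alpha\rceil .
\]
For a power of two $Q$, let $b=\lceil\ell^2\ln Q\rceil$. Take the largest $Q$ with $m:=Qbg\le K$. For large $K$ it exists, and $m\ge K/4$. Index the templates by $\mathbb F_Q\times[b]\times[g]$.

Choose words $I(v)\in[g]^b$, one for each $v\in\mathbb F_Q$, so that distinct words agree in at most a fraction $1/g+1/\ell$ of their positions. Random words have this property with positive probability, by Hoeffding's inequality. Let $\mathcal P$ be the space of polynomials over $\mathbb F_Q$ of degree at most $d=\lfloor\alpha^2Q/(64\ell)\rfloor$. For $\sigma\in\mathcal P$, let $\mu_\sigma$ be uniform on
\[
\{(u,i,I(\sigma(u))_i):u\in\mathbb F_Q,\ i\in[b]\}.
\]
This set has $m/g\le\alpha m$ elements.

\emph{Step 2: a set of templates covers few candidates.} For a set $U$ of at most $(1-\alpha)m$ templates, define
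\[
\mathrm{List}(U)=\{\sigma\in\mathcal P:\mu_\sigma(U)>1-\alpha/2\}.
\]
We claim that $|\mathrm{List}(U)|\le\ell'$ and that the list is computable in polynomial time.

Let $U_u\subseteq[b]\times[g]$ be the section of $U$ at $u$. Give $[b]\times[g]$ the uniform probability measure, and put $e_v(i,e)=g\,\mathbf 1[I(v)_i=e]-1$. Then $\|e_v\|^2\le g$, and $\ip{e_v}{e_{v'}}\le g/\ell$ for $v\ne v'$. Call $(u,v)$ \emph{heavy} if $\ip{e_v}{\mathbf 1_{U_u}}>\alpha/4$. If some $u$ had at least $\ell$ heavy values, the mean of their functions $e_v$ would have squared norm at most $2g/\ell=(\alpha/4)^2$. This contradicts the Cauchy--Schwarz inequality. So there are at most $\ell Q$ heavy points.

For $\sigma\in\mathrm{List}(U)$,
\[
\frac1Q\sum_u\ip{e_{\sigma(u)}}{\mathbf 1_{U_u}}=\mu_\sigma(U)-\frac{|U|}{m}>\frac\alpha2 .
\]
Each summand is at most $1$, so the graph of $\sigma$ contains more than $\alpha Q/4$ heavy points. Since $\sqrt{d\ell Q}\le\alpha Q/8$, the list decoder finds $\sigma$. Filtering its output gives $\mathrm{List}(U)$.

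Two graphs share at most $d$ points, and $\ell'd/2\le\alpha Q/8$. By inclusion--exclusion, $\ell'$ members of the list would cover more than $\ell'(\alpha Q/4-\ell'd/2)\ge\ell Q$ heavy points. This is impossible, and the claim follows.

\emph{Step 3: the learning problem.} View $\mathcal P$ as a vector space over $\mathbb F_2$. Its dimension is $D=(d+1)\log_2Q$, which is at least a constant $a'(\alpha)>0$ times $K$. Let $t=\lceil\log_2(4\ell')\rceil$. An input is a pair $x=(M,\beta)$, where $M:\mathcal P\to\mathbb F_2^t$ is linear and $\beta\in\mathbb F_2^t$. Put
\[
\mathcal U_x=\{U:\ |U|\le(1-\alpha)m,\ \ M\sigma\ne\beta\text{ for all }\sigma\in\mathrm{List}(U)\}.
\]
This family contains $\emptyset$, and by Step 2 it has polynomial-size circuits. Apply Lemma~\ref{lem:compile} with $\alpha/2$ in place of $\alpha$, and set
\[
\Phi_j(x,y)=\tfrac12\big(G_j(x,y)-\tfrac\kappa2\Delta(\mathbf 0,y)\big).
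\]
The distribution indexed by $\sigma^*\in\mathcal P$ draws $M$ uniformly and returns the input $(M,M\sigma^*)$ with the output $\mathbf 0$.

For such an input, every $U\in\mathcal U_x$ has $\sigma^*\notin\mathrm{List}(U)$. Hence (G3) applies to $\mu_{\sigma^*}$. The model $\w^*=(4/\kappa)\mu_{\sigma^*}$ has $F_{\w^*}(x,\mathbf 0)=0$ and $F_{\w^*}(x,y)\le-\Delta(\mathbf 0,y)$ for all $y$. This proves (a).

\emph{Step 4: the lower bound.} Draw $\sigma^*$ uniformly, and choose $a$ so that $n\le aK$ implies $n\le D/t-1$. Condition on the sample and on the randomness of the learner. Then $\sigma^*$ is uniform on an affine space of dimension at least $D-nt\ge t$, and the set $U=\{j:\widehat w_j>0\}$ is fixed, with $|U|\le(1-\alpha)m$. Therefore
\[
\Pr[\sigma^*\in\mathrm{List}(U)]\le\ell'2^{-t}\le1/4 .
\]
If $\sigma^*\notin\mathrm{List}(U)$, then a fresh $M$ has $M\sigma=M\sigma^*$ for some $\sigma$ in the list with probability at most $\ell'2^{-t}\le1/4$. So a fresh input $x$ satisfies $U\in\mathcal U_x$ with probability at least $1/2$.

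Suppose this happens and $\widehat\w\ne0$. By (G4), the maximal score is at least $\kappa\|\widehat\w\|_1/4$. Each local term of $\Phi_j$ vanishes on a scope labeled $0$, so
\[
|F_{\widehat\w}(x,y)|\le4r\,\Delta(\mathbf 0,y)\,\|\widehat\w\|_1 .
\]
Every maximizer therefore has $\Delta(\mathbf 0,y)\ge\kappa/(16r)$. If $\widehat\w=0$, the error is $1$. The expected error, averaged over $\sigma^*$, is at least $\kappa/(32r)$, which proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

The idea of steering a learner to a point that encodes its sample comes from stochastic convex optimization \cite{SSK,Burla}, and losses indexed by codewords go back to \cite{Feldman}. We use Spielman's asymptotically good codes \cite{Spielman}, which have linear-size encoding circuits. They give absolute constants $\alpha_0\in(0,1)$ and $a_0$ with the following property. For a geometric sequence of sizes $M$, there is a Boolean circuit with $M$ inputs, gates of fan-in two, and $d\le a_0M$ nodes in total, such that distinct inputs produce different values on at least $\alpha_0d$ nodes.

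\begin{proof}
\emph{Step 1: the set system.} Take the largest such circuit with $m:=2d\le K$, so $M=\Omega(K)$. Number its nodes so that $1,\dots,M$ are the inputs, and index the templates by $[d]\times\{0,1\}$. For $A\subseteq[M]$, let $T_A$ be the set of pairs (node, value) obtained by evaluating the circuit on the indicator of $A$. Let $\mu_A$ be uniform on $T_A$.

The input $x$ of the learning problem is uniform on $[M]$. Put
\[
\mathcal U_x=\{\emptyset\}\cup\{T_A:x\notin A\},
\]
and apply Lemma~\ref{lem:compile} with $\alpha=\alpha_0$. If $x\in A$, then $\mu_A$ satisfies the hypothesis of (G3).

\emph{Step 2: making the weights evaluate the circuit.} Write $|\w|=\sum_{i,b}w_{i,b}$ for the signed sum of the weights. For the input $x$, consider the homogeneous inequalities
\begin{align*}
d\,(w_{i,0}+w_{i,1})&\ge|\w| &&\text{for every node } i,\\
d\,(w_{i',b'}+w_{i'',b''}+w_{i,1-b})&\le2|\w| &&\text{for every gate } i \text{ and bits } b',b'',\\
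d\,w_{x,1}&\ge|\w|.
\end{align*}
In the second line, $i'$ and $i''$ are the predecessors of $i$, and $b$ is the value of the gate on $(b',b'')$. If $x\in A$, then $\mu_A$ satisfies all these inequalities.

Conversely, let a probability vector satisfy them. The first line forces every node to have total weight exactly $1/d$. If each input node puts all its weight on one value, then the second line, by induction along the circuit, forces the vector to be the corresponding $\mu_A$.

There are at most $5d+1\le L$ inequalities. Write them as $\ip{\mathbf a_{x,e}}{\w}\le0$ for $e=1,2,\dots$, scaled so that $\|\mathbf a_{x,e}\|_\infty\le\kappa/4$. Define the vector of unary templates
\[
N(x,y)=\frac1L\sum_e\mathbf a_{x,e}\,\mathbf 1[y_e=*].
\]
For a number $\tau\in(0,\kappa/4]$ to be chosen below, let $\gamma_{i,1}=\kappa/2-\tau$ for $i\in[M]$, and let all other entries of the vector $\gamma$ equal $\kappa/2$. The templates of the problem are
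\[
\Phi(x,y)=\tfrac13\big(G(x,y)+N(x,y)-\Delta(\mathbf 0,y)\,\gamma\big).
\]

\emph{Step 3: the hinge loss.} Let $g_x(\w)=\max_y\ip{\w}{G(x,y)+N(x,y)}$. This function is nonnegative, convex, piecewise linear and positively homogeneous. If $x\in A$, then $g_x(\mu_A)=0$. If $g_x(\w)=0$, then $\w$ satisfies the inequalities of Step 2, as we see by placing $*$ at a single site and $0$ elsewhere.

Replacing every label $0$ by $\#$ leaves $G+N$ unchanged and makes $\Delta(\mathbf 0,y)=1$. Hence
\begin{equation}\label{eq:hinge}
h(\w;x,\mathbf 0)\ge\Big(1-\tfrac13\big(\ip{\gamma}{\w}-g_x(\w)\big)\Big)_+ .
\end{equation}
Equality holds when $g_x(\w)=0$, since then every $y$ contributes at most $\Delta(\mathbf 0,y)(1-\ip{\gamma}{\w}/3)$. In particular, $\w^*=(12/\kappa)\mu_{[M]}$ has zero loss on every input. This proves (a).

\emph{Step 4: the best direction.} Take training inputs $x_1,\dots,x_n$ with $n\le M/2$, and let $A$ be the set of their values. Put
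\[
\psi(\w)=\ip{\gamma}{\w}-\frac1n\sum_{s=1}^ng_{x_s}(\w).
\]
We claim that for small $\tau$, the vector $\mu_A$ is the unique maximizer of $\psi$ on the unit $\ell_1$ ball.

At $\tau=0$ the maximum is $\kappa/2$. It is attained exactly by the probability vectors on which all $g_{x_s}$ vanish, and $\mu_A$ is one of them. Each of these vectors has $w_{i,1}=1/d$ for $i\in A$. So each has $\sum_{i\le M}w_{i,1}\ge|A|/d$, and by Step 2 only $\mu_A$ gives equality.

Divide the ball into finitely many polytopes on which $\psi$ is linear. This division does not depend on $\tau$ and has finitely many vertices. For small $\tau>0$, a maximizing vertex must first maximize the unperturbed function and then minimize $\sum_{i\le M}w_{i,1}$. Hence it is $\mu_A$. Every maximizer is a convex combination of maximizing vertices, which proves the claim. There are finitely many training sets of size at most $M/2$, so one $\tau$ works for all of them.

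\emph{Step 5: the minimizer and its error.} Let $\gamma_A=\ip{\gamma}{\mu_A}>0$. By homogeneity, $\psi(\w)\le\gamma_A\|\w\|_1$, with equality only for nonnegative multiples of $\mu_A$. By \eqref{eq:hinge}, on the sphere $\|\w\|_1=\rho$ the objective \eqref{eq:mtl} is at least
\[
\tfrac12\rho^2+C\,(1-\gamma_A\rho/3)_+ ,
\]
and $\rho\mu_A$ attains this value. This function of $\rho$ has the unique minimizer $\hat\rho=\min\{C\gamma_A/3,\,3/\gamma_A\}>0$. Any other $\w$ of norm $\hat\rho$ has
\[
R_{emp}(\w)\ge1-\psi(\w)/3>1-\gamma_A\hat\rho/3\ge0 .
\]
So $\widehat\w=\hat\rho\mu_A$ is the unique minimizer of \eqref{eq:mtl}. It has zero empirical risk once $C\ge9/\gamma_A^2$.

A fresh input $x$ lies outside $A$ with probability at least $1/2$, and then $T_A\in\mathcal U_x$. By (G4), some labeling with no idle site has $3F_{\mu_A}(x,y)\ge\kappa-\kappa/2=\kappa/2$. By (G2), every labeling with at least half of its sites idle has $3F_{\mu_A}(x,y)\le\ip{\mu_A}{N(x,y)}\le\kappa/4$. Every prediction of $\widehat\w$ on $x$ is therefore active, and hence wrong, on more than half of the sites. Thus $\err(\widehat\w)\ge1/4$, which proves (b).
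\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach} F. Bach, G. Lanckriet and M. Jordan. Multiple kernel learning, conic duality, and the SMO algorithm. \emph{ICML}, 2004.

\bibitem{BCL} K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.

\bibitem{BGHSV} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.} 36, 2006.

\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR} 2, 2002.

\bibitem{BDG} J. Bri\"et, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. \emph{Theory of Computing} 15, 2019.

\bibitem{Burla} T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. Preprint, 2026.

\bibitem{CKMY} C. Cortes, V. Kuznetsov, M. Mohri and S. Yang. Structured prediction theory based on factor graph complexity. \emph{NIPS}, 2016.

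\bibitem{CMR} C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. \emph{ICML}, 2010.

\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.

\bibitem{DG} Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. \emph{J. ACM} 63, 2016.

\bibitem{Efremenko} K. Efremenko. 3-query locally decodable codes of subexponential length. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NIPS}, 2016.

\bibitem{GS} V. Guruswami and M. Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory} 45, 1999.

\bibitem{Kakade} S. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. \emph{JMLR} 13, 2012.

\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.

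\bibitem{KdW} I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. System Sci.} 69, 2004.

\bibitem{Mao} Q. Mao and I. W. Tsang. Efficient multi-template learning for structured prediction. arXiv:1103.0890, 2011.

\bibitem{Martins} A. Martins, M. Figueiredo, P. Aguiar, N. Smith and E. Xing. Online multiple kernel learning for structured prediction. arXiv:1010.2770, 2010.

\bibitem{McAllester} D. McAllester. Generalization bounds and consistency for structured labeling. In \emph{Predicting Structured Data}, MIT Press, 2007.

\bibitem{MV} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 2003.

\bibitem{Mustafa} W. Mustafa, Y. Lei, A. Ledent and M. Kloft. Fine-grained generalization analysis of structured output prediction. \emph{IJCAI}, 2021.

\bibitem{SSK} M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. \emph{ALT}, 2025.

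\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. \emph{JMLR} 11, 2010.

\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20, 2010.

\bibitem{Spielman} D. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.

\bibitem{Taskar} B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. \emph{NIPS}, 2003.

\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem{Tsochantaridis} I. Tsochantaridis, T. Joachims, T. Hofmann and Y. Altun. Large margin methods for structured and interdependent output variables. \emph{JMLR} 6, 2005.

\bibitem{Yekhanin} S. Yekhanin. Locally decodable codes. \emph{Found. Trends Theor. Comput. Sci.} 6, 2012.

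\end{thebibliography}

\end{document}
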